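# Limits of Preference Handling in ABA⁺: A Sperner Theorem for Stable Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a given preference order can narrow down the extensions of a flat framework in ABA⁺, Assumption-Based Argumentation with preferences. For an order on $n$ assumptions with $c$ chains, we prove that the largest possible number of $<$-stable extensions lies between $2^n/c$ and $2^n/c^{1/80}$. It is $2^n/c^{1/2+o(1)}$ when the height of the order is $o(\log c/\log\log n)$. Among frameworks satisfying Contraposition, the same maximum holds for both $<$-stable and $<$-preferred extensions. We also settle a conjecture of Čyras and Toni. Under Contraposition, Principle I holds for $<$-preferred semantics if there are finitely many assumptions. It can fail if there are infinitely many, and it can fail for $<$-complete semantics.

## 1 Introduction

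A non-monotonic theory often has many extensions, and one purpose of preferences is to choose among them. Preference handling mechanisms are therefore judged by principles that forbid certain extensions to coexist. Principle I of Brewka and Eiter (1999) is a standard example: two extensions must not differ merely by the exchange of one element for a less preferred one.

ABA⁺ (Čyras and Toni 2016a) adds preferences over assumptions to Assumption-Based Argumentation, or ABA (Bondarenko et al. 1997). Čyras and Toni (2016b) proved that its $<$-stable semantics fulfils Principle I. They conjectured that the other semantics do so under the Axiom of Contraposition.

Principle I by itself excludes little. Even for a linear order on $n$ assumptions, it is satisfied by a family of $\Omega(2^n/n^{3/2})$ pairwise incomparable sets, whereas ABA⁺ admits at most one $<$-stable extension. We ask how much ABA⁺ actually excludes when the order is an arbitrary partial one.

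For flat frameworks with finitely many assumptions, we show that the answer is governed by the number $c$ of chains in the order. Write the maximum number of $<$-stable extensions as $2^{n-b}$, so that $b$ is the number of bits of choice removed whatever the rules are. We prove, for every order, that
$$\tfrac1{80}\log c\;\le\; b\;\le\;\log c .$$
Moreover, $b=(\frac12+o(1))\log c$ for orders of height $o(\log c/\log\log n)$. Without preferences we have $c=n+1$, and this is the behaviour given by the theorem of Sperner (1928). The main difficulty is the lower bound on $b$, which we obtain by an entropy argument along a random chain. Under Contraposition, we transfer the bounds to $<$-preferred semantics and decide the conjecture.

Section 2 fixes terminology. Section 3 gives the strongest form of Principle I and treats the conjecture. Section 4 constructs frameworks with many extensions, and Section 5 bounds their number from above. Sections 6 and 7 discuss related work and conclude.

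## 2 Preliminaries

We use the definitions of Čyras and Toni (2016b).

**Definition 1.** An *ABA⁺ framework* consists of a language $\mathcal L$, rules $\varphi_0\leftarrow\varphi_1,\dots,\varphi_m$ ($m\ge0$) over $\mathcal L$, a non-empty set $\mathcal A\subseteq\mathcal L$ of *assumptions*, a *contrary* $\overline\alpha\in\mathcal L$ for each $\alpha\in\mathcal A$, and a preorder $\leqslant$ on $\mathcal A$ with strict part $<$.

All our frameworks are *flat*: rule heads are never assumptions. Except in Example 3, $\mathcal A$ is finite. We write $A\vdash\varphi$ if $\varphi$ has a finite deduction tree whose leaves, other than those for empty rule bodies, are labelled by exactly the members of $A\subseteq\mathcal A$. We put
$${\downarrow}\alpha=\{\beta:\beta<\alpha\},\qquad {\downarrow}T=\bigcup_{\alpha\in T}{\downarrow}\alpha .$$

**Definition 2.** For $A,B\subseteq\mathcal A$, the set $A$ *$<$-attacks* $B$ if one of the following holds:

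- $A'\vdash\overline\beta$ for some $\beta\in B$ and $A'\subseteq A\setminus{\downarrow}\beta$ (a *normal* attack);
- $B'\vdash\overline\alpha$ for some $\alpha\in A$ and some $B'\subseteq B$ meeting ${\downarrow}\alpha$ (a *reverse* attack).

A set is *conflict-free* if it does not $<$-attack itself. Equivalently, it includes no $A\cup\{\beta\}$ with $A\vdash\overline\beta$. A set *$<$-defends* $A$ if it $<$-attacks every $<$-attacker of $A$.

**Definition 3.** A conflict-free set $E$ is:

- *$<$-stable* if it $<$-attacks $\{\alpha\}$ for all $\alpha\notin E$;
- *$<$-admissible* if it $<$-defends itself;
- *$<$-preferred* if it is a maximal $<$-admissible set;
- *$<$-complete* if it is $<$-admissible and contains $\alpha$ whenever it $<$-defends $\{\alpha\}$.

Every $<$-stable extension is $<$-preferred (Čyras and Toni 2016c, Theorem 6).

**Definition 4.** A framework satisfies *Contraposition* if $A\vdash\overline\beta$ implies $(A\setminus\{\alpha\})\cup\{\beta\}\vdash\overline\alpha$ for every $\alpha\in A$.

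We now fix $(\mathcal A,\leqslant)$ and let the rest of the framework vary. Logarithms are to base 2, except for $\ln$.

**Definition 5.** A *chain* is a possibly empty subset of $\mathcal A$ that is linearly ordered by $<$. Let $n=|\mathcal A|$, let $c$ be the number of chains, and let the *height* $h$ be the largest size of a chain. Let $N$ be the largest number of $<$-stable extensions of a framework over $(\mathcal A,\leqslant)$, and let $b=n-\log N$.

## 3 Principle I and Its Strongest Form

*Principle I* states that $E_0\cup\{\alpha\}$ and $E_0\cup\{\alpha'\}$ are not both extensions when $\alpha,\alpha'\notin E_0$ and $\alpha'<\alpha$.

**Example 1.** Let $\rho(\alpha)\in\{0,\dots,h-1\}$ be the height of ${\downarrow}\alpha$. Following Graham and Sloane (1980), classify the sets $E$ of size $\lfloor n/2\rfloor$ by $\sum_{\alpha\in E}\rho(\alpha)$ modulo $h$. Exchanging comparable assumptions changes the class. So every class satisfies Principle I, and some class has at least $\binom n{\lfloor n/2\rfloor}/h$ members.

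### 3.1 Stable Semantics

The stronger condition that we need forbids Pareto improvements in the sense of Staworko, Chomicki and Marcinkowski (2012). This subsection adapts to ABA⁺ the link between that notion and stable semantics found by Bienvenu and Bourgaux (2020).

**Definition 6.** A family $\mathcal E$ of subsets of $\mathcal A$ is a *Pareto family* if there are no $E,E'\in\mathcal E$ and $\alpha\in E\setminus E'$ with $E'\setminus{\downarrow}\alpha\subseteq E$.

**Lemma 1.** *If $E$ is conflict-free, $\alpha\in E$ and $E'\setminus{\downarrow}\alpha\subseteq E$, then $E'$ does not $<$-attack $\{\alpha\}$.*

*Proof.* A normal attack would deduce $\overline\alpha$ from a subset of $E$. A reverse attack would give $\{\alpha\}\vdash\overline\beta$ with $\beta\in E'$ and $\alpha<\beta$, so that $\beta\in E$. Both contradict conflict-freeness. ∎

**Proposition 2.** *The $<$-stable extensions of any framework form a Pareto family. Conversely, every non-empty Pareto family is both the set of $<$-stable and the set of $<$-preferred extensions of a framework satisfying Contraposition.*

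*Proof.* The first claim follows from Lemma 1.

Let $\mathcal E$ be a non-empty Pareto family, and take distinct fresh symbols as contraries. For every $C\subseteq\mathcal A$ that is included in no member of $\mathcal E$, and every $\alpha\in C$, introduce the rule $\overline\alpha\leftarrow C\setminus\{\alpha\}$. Contraposition holds, and the conflict-free sets are exactly the subsets of members of $\mathcal E$.

Let $E\in\mathcal E$ and $\alpha\notin E$. By Definition 6, no member includes $(E\setminus{\downarrow}\alpha)\cup\{\alpha\}$, so $E$ attacks $\{\alpha\}$ normally. Thus every member is $<$-stable, and hence $<$-preferred. Any $<$-preferred extension is included in a member, and equals it by maximality. ∎

Consequently, $N$ is the largest size of a Pareto family.

### 3.2 Preferred and Complete Semantics

In this subsection all frameworks satisfy Contraposition. A *circuit* is a non-empty set $C\subseteq\mathcal A$ with $C\setminus\{\gamma\}\vdash\overline\gamma$ for every $\gamma\in C$.

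**Lemma 3.** *If $A\vdash\overline\beta$ and $A\ne\{\beta\}$, then $A\cup\{\beta\}$ is a circuit.*

*Proof.* For $\beta\notin A$ this is Contraposition. Otherwise pick $\alpha\in A\setminus\{\beta\}$. Contraposition gives $A\setminus\{\alpha\}\vdash\overline\alpha$, and the first case applies to this deduction. ∎

Say that $G$ *excludes* $\beta$ if some circuit $C$ satisfies $\beta\in C\subseteq(G\setminus{\downarrow}\beta)\cup\{\beta\}$. In that case $G$ attacks $\{\beta\}$ normally.

**Lemma 4.** *Suppose that $G\cup\{\beta\}$ includes a circuit but $G$ does not. Suppose also that, for each $\gamma\in G\cap{\downarrow}\beta$, some conflict-free subset of $G$ $<$-defends $\{\gamma\}$. Then $G$ excludes $\beta$.*

*Proof.* Choose a circuit $C\subseteq G\cup\{\beta\}$ whose upward closure under $<$ has the least size. Then $\beta\in C$, and we are done if $C\cap{\downarrow}\beta=\emptyset$. Otherwise choose $\gamma<\beta$ minimal in $C$. The set $C\setminus\{\gamma\}$ attacks $\{\gamma\}$ normally, so some conflict-free $E\subseteq G$ $<$-attacks $C\setminus\{\gamma\}$.

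Suppose this attack is reverse. Then $B\vdash\overline\varepsilon$, where $B\subseteq C\setminus\{\gamma\}$ and $\varepsilon\in E$ lies strictly above a member of $B$. By Lemma 3, $B\cup\{\varepsilon\}$ is a circuit in $G\cup\{\beta\}$. Its upward closure is included in that of $C$ and omits $\gamma$, contrary to the choice of $C$.

So the attack is normal: $A\vdash\overline\delta$ with $\delta\in C\setminus\{\gamma\}$ and $A\subseteq E\setminus{\downarrow}\delta$. Since $E$ is conflict-free, $A\neq\{\delta\}$, and $A\cup\{\delta\}$ is a circuit. As $G$ includes no circuit, $\delta=\beta$. ∎

**Lemma 5.** *The union of two distinct $<$-preferred extensions includes a circuit.*

*Proof.* Suppose that their union $G$ includes none. It contains no $\beta$ with $\{\beta\}\vdash\overline\beta$, so it is conflict-free by Lemma 3.

Let $B$ $<$-attack $G$. A normal attack is an attack on one of the two extensions, which $<$-attacks $B$ in return. A reverse attack gives $A\vdash\overline\beta$ with $A\subseteq G$ and $\beta\in B\setminus G$. Each member of $G$ is $<$-defended by one of the extensions, so $G$ excludes $\beta$ by Lemmas 3 and 4. Hence $G$ is $<$-admissible, contradicting maximality. ∎

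**Proposition 6.** *A framework with finitely many assumptions that satisfies Contraposition has at most $N$ $<$-preferred extensions, and they satisfy Principle I.*

*Proof.* Extend each $<$-preferred $E$ to a set $E^\circ$ as follows. Go through $\mathcal A\setminus E$, treating every assumption before all those below it, and add each assumption unless doing so creates a circuit. When $\beta$ is rejected, the members of the current set that lie below $\beta$ all belong to $E$. By Lemma 4, $E^\circ$ therefore excludes every $\beta\notin E^\circ$.

The sets $E^\circ$ form a Pareto family. Indeed, if $\alpha\in E_1^\circ\setminus E_2^\circ$ and $E_2^\circ\setminus{\downarrow}\alpha\subseteq E_1^\circ$, then the circuit by which $E_2^\circ$ excludes $\alpha$ lies in $E_1^\circ$, which is impossible. The map $E\mapsto E^\circ$ is injective by Lemma 5. This proves the bound.

Now suppose that $<$-preferred extensions $E=E_0\cup\{\alpha\}$ and $E'=E_0\cup\{\alpha'\}$ violate Principle I, with $\alpha'<\alpha$. By Lemma 5 their union includes a circuit $C$, which must contain both $\alpha$ and $\alpha'$. The deduction $C\setminus\{\alpha\}\vdash\overline\alpha$ gives a reverse attack of $\{\alpha\}$ on $E'$. So $E'$ $<$-attacks $\{\alpha\}$, contradicting Lemma 1. ∎

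This confirms part of the conjecture of Čyras and Toni (2016b, Section 5.4). The next two examples show that the full conjecture fails.

**Example 2.** Take assumptions $\alpha,\beta,\alpha',\beta'$, with both primed ones below both unprimed ones, and the rules
$$\overline\alpha\leftarrow\beta,\qquad\overline\beta\leftarrow\alpha,\qquad\overline{\alpha'}\leftarrow\beta',\qquad\overline{\beta'}\leftarrow\alpha'.$$
Contraposition holds. Both $\{\alpha\}$ and $\{\alpha'\}$ are $<$-complete, in violation of Principle I.

**Example 3.** Take infinitely many assumptions $\gamma_1<\gamma_2<\dots<\alpha_1<\alpha_2<\alpha_3$, and let $\Gamma=\{\gamma_i:i\ge1\}$. Put $C_i=\{\gamma_i,\gamma_{i+1},\alpha_1,\alpha_2,\alpha_3\}$, with a rule $\overline\delta\leftarrow C_i\setminus\{\delta\}$ for each $i$ and each $\delta\in C_i$. Contraposition holds.

Each set $\Gamma\cup\{\alpha_s\}$ includes no rule body, so it is conflict-free and suffers no reverse attack. Any normal attacker includes some $C_i\setminus\{\gamma_i\}=C_{i+1}\setminus\{\gamma_{i+2}\}$, which $\{\gamma_{i+2}\}$ attacks in reverse. So $\Gamma\cup\{\alpha_s\}$ is $<$-admissible.

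Adding a second $\alpha$ exposes the set to a reverse attack by the third, whose singleton has no $<$-attacker. Adding both destroys conflict-freeness. Hence $\Gamma\cup\{\alpha_1\}$ and $\Gamma\cup\{\alpha_2\}$ are $<$-preferred, in violation of Principle I.

Example 3 also shows that the Fundamental Lemma (Čyras and Toni 2016b, Lemma 3) does not hold for all infinite frameworks. We do not use that lemma.

## 4 Frameworks with Many Extensions

Our constructions satisfy more than Definition 6. Say that $E$ *dominates* $E'$ if $E\ne E'$ and $E'\setminus E\subseteq{\downarrow}(E\setminus E')$. This is the order of Dershowitz and Manna (1979), restricted to sets. A family is *domination-free* if no member dominates another. Every such family is a Pareto family.

**Proposition 7.** *There are domination-free families of sizes at least*
$$\frac{2^n}{c}\qquad\text{and}\qquad\frac{2^n}{6\sqrt c\,\bigl(32\ln(10n)\bigr)^{(h-1)/2}} .$$

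*Proof.* We assign positive integer weights $w(\alpha)$ and extend $w$ additively to sets. Suppose that $E$ dominates $E'$, and let $T$ be the set of maximal elements of $E\setminus E'$. Then $T$ is non-empty and disjoint from ${\downarrow}T$, and $E'\setminus E\subseteq{\downarrow}T$. Thus
$$w(E)-w(E')\ \ge\ w(T)+w(E\cap{\downarrow}T)-w(E'\cap{\downarrow}T).\tag{1}$$

*First family.* Let $w(\alpha)=1+w({\downarrow}\alpha)$, which is the number of chains with greatest element $\alpha$. The right side of (1) is then positive, so the sets of any one weight form a domination-free family. All weights of sets lie in $\{0,\dots,c-1\}$, so some weight is shared by at least $2^n/c$ sets.

*Second family.* Put $K=8\ln(10n)$. Let $w(\alpha)$ be the least number in $\{1,2,4,\dots\}$ with $w(\alpha)^2\ge K\sum_{\beta<\alpha}w(\beta)^2$. For non-minimal $\alpha$ we have $w(\alpha)^2\le4K\sum_{\beta<\alpha}w(\beta)^2$. By induction, $w(\alpha)^2$ is at most $(4K)^{\rho(\alpha)}$ times the number of chains with greatest element $\alpha$. Hence
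$$\sigma^2:=\sum_\alpha w(\alpha)^2\le(4K)^{h-1}c .$$

For $X,V\subseteq\mathcal A$ put $e_X(V)=w(X\cap V)-w(V)/2$. For non-empty $T\subseteq\mathcal A$, let $\mu(T)$ be the least weight in $T$. Let $V(T)$ consist of those members of ${\downarrow}T$ that lie below no member of $T$ of weight greater than $\mu(T)$. Then $\sum_{\beta\in V(T)}w(\beta)^2\le|T|\mu(T)^2/K$. Call $X$ *typical* if
$$|e_X(\mathcal A)|<\sigma\quad\text{and}\quad|e_X(V(T))|<|T|\mu(T)/4\ \text{ for all }T\neq\emptyset .$$

For a uniformly random $X$, the first condition fails with probability at most $1/4$, by Chebyshev's inequality. By Hoeffding's inequality, the condition for $T$ fails with probability at most $2\exp(-|T|K/8)=2(10n)^{-|T|}$. The latter probabilities sum to at most $2(e^{1/10}-1)<1/4$. So at least half of all sets are typical.

For a weight $v$ occurring in $T$, let $T_v=\{\alpha\in T:w(\alpha)\ge v\}$. The sets $V(T_v)$ partition ${\downarrow}T$. Since weights are powers of two, every typical $X$ satisfies
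$$|e_X({\downarrow}T)|<\sum_v|T_v|\,v/4\le w(T)/2.\tag{2}$$
By (2), the right side of (1) is positive when $E$ and $E'$ are typical. Typical sets have at most $2\sigma+1\le3\sigma$ different weights. So at least $2^n/(6\sigma)$ of them share a weight, and these form a domination-free family. ∎

By Proposition 2, both families are extension sets of frameworks satisfying Contraposition. Discarding dominated extensions afterwards, in the manner of Amgoud and Vesic (2014), would remove none of them.

If Contraposition is not required, frameworks of size polynomial in $n$ suffice to reach these numbers. Let $W$ be the common weight in either family. Each member $E$ satisfies
$$\alpha\notin E\iff w\bigl(E\setminus({\downarrow}\alpha\cup\{\alpha\})\bigr)>\theta_\alpha .$$
Here $\theta_\alpha=W-w(\alpha)$ for the first family and, by (2), $\theta_\alpha=W-(w(\alpha)+w({\downarrow}\alpha))/2$ for the second. Every threshold function with positive weights has a monotone Boolean circuit of polynomial size (Beimel and Weinreb 2006). Write its gates as rules, with output $\overline\alpha$. All attacks are then normal, and every member of the family is $<$-stable.

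## 5 An Upper Bound on the Number of Extensions

Fix a Pareto family $\mathcal E$ of size $N=2^{n-b}$.

**Lemma 8.** *We have $b\ge h$.*

*Proof.* If two distinct members agreed outside a chain, the greatest assumption on which they differ would violate Definition 6. ∎

### 5.1 Entropy

For $\alpha\in\mathcal A$ and $W\subseteq\mathcal A$, let $f_\alpha(W)=1$ if $W\setminus{\downarrow}\alpha$ is included in some member of $\mathcal E$ that contains $\alpha$. Otherwise let $f_\alpha(W)=0$. This function has three properties:

- it is non-increasing in $W$;
- it depends only on $W\setminus({\downarrow}\alpha\cup\{\alpha\})$;
- for $E\in\mathcal E$, we have $f_\alpha(E)=1$ exactly when $\alpha\in E$, by Definition 6.

Let $Z$ be uniform on $\mathcal E$, and let $H$ denote entropy. For $S\subseteq\mathcal A$ put
$$D(S)=|S|-H(Z\cap S\mid Z\setminus S).$$
Then $D(\emptyset)=0$ and $D(\mathcal A)=b$. For $S\subseteq T$, the chain rule gives
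$$D(T)-D(S)=|T\setminus S|-H\bigl(Z\cap(T\setminus S)\mid Z\setminus T\bigr)\ge0.\tag{3}$$

We write $\mathrm{KL}$ for relative entropy in bits, $\mathrm{TV}$ for total variation distance, and $I$ for mutual information. Besides the chain rules, we use the following standard facts (see Cover and Thomas 2006 for background).

- **(F1)** $\mathrm{KL}\ge2\,\mathrm{TV}^2$, and $\mathrm{KL}$ does not increase when the same map is applied to both laws.
- **(F2)** A bit with mean $(1+\lambda)/2$ has relative entropy at most $\lambda^2$ with respect to a fair bit.
- **(F3)** $I(\omega;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid\omega)\,\|\,U)$ for any fixed law $U$.
- **(F4)** If an event has probabilities $q$ and $q'$ under laws $\nu$ and $\nu'$, then $\mathrm{KL}(\nu\|\nu')\ge q\log(1/q')-1$.

### 5.2 A Random Chain

Add symbols $\hat1$ and $\hat0$, with ${\downarrow}\hat1=\mathcal A$ and ${\downarrow}\hat0=\emptyset$. Let $c(x)$ be the number of chains in ${\downarrow}x$. Then $c(\hat1)=c$, and
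$$c(x)=1+\sum_{\alpha\in{\downarrow}x}c(\alpha),\qquad c(x)\ge2c(\alpha)\ \text{ for }\alpha\in{\downarrow}x.\tag{4}$$

Consider the random walk $\omega=(x_0,\dots,x_{h+1})$ that starts at $x_0=\hat1$. From $x$ it moves to $\alpha\in{\downarrow}x$ with probability $p(x,\alpha)=c(\alpha)/c(x)$, and to $\hat0$ with probability $1/c(x)$. The assumptions that it visits form a uniformly random chain $x_1>\dots>x_k$, where $0\le k\le h$.

For $\alpha\in{\downarrow}x$ define
$$\ell(x,\alpha)=\log\frac{c(x)}{c(\alpha)}\ge1,\qquad\Delta(x,\alpha)=D({\downarrow}x)-D({\downarrow}\alpha)\ge0 .$$
Along the walk, the values of $\Delta$ sum to at most $b$, while those of $\ell$ sum on average to nearly $\log c$. The next lemma shows that $\Delta$ is seldom much smaller than $\ell/2$.

**Lemma 9.** *Let $j\ge1$ be an integer and $t\ge1$ a real number. Call a pair $(x,\alpha)$ with $\alpha\in{\downarrow}x$ marked if*
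$$\lfloor\ell(x,\alpha)\rfloor=j\quad\text{and}\quad\Delta(x,\alpha)\le j/2-\log t-5 .$$
*The expected number $m$ of marked steps $(x_{i-1},x_i)$, $1\le i\le k$, is at most $jb/t$.*

*Proof.* We construct a random set $S$ with $\mathbb E\,D(S)\ge tm/j$. This suffices, since $D(S)\le b$.

We may assume that a marked pair exists. Then
$$L:=j/2-\log t-3\ge2\qquad\text{and}\qquad\lambda:=t2^{-j}\le1 .$$

*Step 1: sampling near the walk.* Say that $\beta$ has *level* $i$ if $(x_{i-1},\beta)$ is marked, whether or not the walk moves to $\beta$. By (4), $\ell(x_{i-1},\beta)$ drops by at least 1 with each step for as long as it is defined. So $\beta$ has at most one level. Let $M$ be the set of assumptions that have a level. Given $\omega$, form $S$ by keeping each member of $M$ independently with probability $\lambda$.

A *history* $\pi$ is a possible initial segment of the walk, and $x$ will denote its last entry. We call $(\pi,\alpha)$ marked if $(x,\alpha)$ is. Marked pairs have $2^{-j-1}<p(x,\alpha)\le2^{-j}$. Hence
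$$m=\sum_{(\pi,\alpha)\text{ marked}}\Pr[\pi]\,p(x,\alpha),\qquad\mathbb E|M|=\sum_{(\pi,\alpha)\text{ marked}}\Pr[\pi]\le2^{j+1}m.\tag{5}$$

*Step 2: the sample is usually hard to detect.* Let $X$ have the uniform law $U$ on subsets of $\mathcal A$, with $X$, $Z$ and $(\omega,S)$ independent. Put $Y=X\cup S$, and let $\nu_\pi$ be the law of $Y$ given the history $\pi$. For $\alpha\in{\downarrow}x$ put $R={\downarrow}x\setminus{\downarrow}\alpha$ and
$$\tau(\pi,\alpha)=\mathrm{TV}(\nu_\pi^R,U^R),$$
where the superscript denotes the marginal on $R$. In this definition the next step is not conditioned to be $\alpha$.

If the next step is $\alpha$, all assumptions of later levels lie in ${\downarrow}\alpha$. Thus the extended history $\pi\alpha$ determines $M\cap R$, and $\nu_{\pi\alpha}^R$ is a product law. By (F2), its relative entropy with respect to $U^R$ is at most $\lambda^2|M\cap R|$. The triangle inequality and (F1) give
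$$\begin{aligned}\tau(\pi,\alpha)^2&\le2\,\mathrm{TV}(\nu_\pi^R,\nu_{\pi\alpha}^R)^2+2\,\mathrm{TV}(\nu_{\pi\alpha}^R,U^R)^2\\&\le\mathrm{KL}(\nu_{\pi\alpha}\|\nu_\pi)+\lambda^2|M\cap R| .\end{aligned}$$

Sum this over the steps $1\le i\le k$ of the walk and take expectations. By the chain rule for mutual information, the first terms total at most $I(\omega;Y)$. By (F2) and (F3), this is at most $\lambda^2\mathbb E|M|$. The sets $R$ of different steps are disjoint, so the second terms also total at most $\lambda^2\mathbb E|M|$. With (5), we obtain
$$\mathbb E\sum_{i=1}^k\tau\bigl((x_0,\dots,x_{i-1}),x_i\bigr)^2\le4t^22^{-j}m .$$

Call a marked $(\pi,\alpha)$ *good* if $\tau(\pi,\alpha)^2\le8t^22^{-j}$. By Markov's inequality,
$$\sum_{(\pi,\alpha)\text{ good}}\Pr[\pi]\,p(x,\alpha)\ge m/2.\tag{6}$$

*Step 3: good assumptions can often be recovered.* Fix a good $(\pi,\alpha)$ and condition on $\pi$ only. Put $S_x=S\cap{\downarrow}x$. Call a set $W$ *sensitive* if $f_\alpha(W\setminus S_x)\ne f_\alpha(W\cup S_x)$. We claim that
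$$\Pr[Z\text{ is not sensitive}\mid\pi]\ge2/j.\tag{7}$$

First consider $Z'=(Z\setminus{\downarrow}x)\cup(X\cap{\downarrow}x)$. Once $Z\setminus{\downarrow}x$ is fixed, $f_\alpha$ becomes a non-increasing Boolean function $g$ of subsets of $R$. The probability that $Z'$ is sensitive is then
$$\mathbb E\,g\bigl((X\setminus S)\cap R\bigr)-\mathbb E\,g\bigl((X\cup S)\cap R\bigr).$$
The second argument has law $\nu_\pi^R$, and so does the complement in $R$ of the first. Each argument is therefore at distance $\tau(\pi,\alpha)$ from uniform. So $Z'$ is sensitive with probability
$$q'\le2\tau(\pi,\alpha)\le8t2^{-j/2}=2^{-L}.$$

Sensitivity of $W$ depends only on $(W\setminus{\downarrow}\alpha,S)$. The relative entropy of the law of $(Z\setminus{\downarrow}\alpha,S)$ with respect to that of $(Z'\setminus{\downarrow}\alpha,S)$ equals
$$|R|-H(Z\cap R\mid Z\setminus{\downarrow}x).$$
By (3) this is $\Delta(x,\alpha)$, which is at most $L-2$ because the pair is marked. If $Z$ is sensitive with probability $q$, then (F4) gives $qL-1\le L-2$. Hence $1-q\ge1/L\ge2/j$, proving (7).

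*Step 4: counting recovered bits.* Fix $\omega$ and $S$. Expand $H(Z\cap S\mid Z\setminus S)$ by the chain rule, taking the members of $S$ in order of non-decreasing level.

Let $\alpha\in S$ have level $i$, and let $x=x_{i-1}$. All members of level at least $i$ lie in ${\downarrow}x$. So the conditioning in the term for $\alpha$ determines $Z\setminus S_x$, and hence determines whether $Z$ is sensitive for $\alpha$ and $S_x$. If it is not, monotonicity gives $f_\alpha(Z)=f_\alpha(Z\setminus S_x)$, which tells us whether $\alpha\in Z$. The term for $\alpha$ is thus at most the probability of sensitivity, and
$$D(S)\ge\sum_{\alpha\in S}\Pr\nolimits_Z[Z\text{ is not sensitive for }\alpha\text{ and its }S_x].$$

Now average over $\omega$ and $S$. Given a history $\pi$ with $(\pi,\alpha)$ marked, the event $\alpha\in S$ has probability $\lambda$ and is independent of $(Z,S\setminus\{\alpha\})$. Sensitivity depends only on the latter pair, since $f_\alpha$ ignores $\alpha$. Using (7), the inequality $\lambda\ge t\,p(x,\alpha)$, and (6), we get
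$$\mathbb E\,D(S)\ge\sum_{(\pi,\alpha)\text{ good}}\Pr[\pi]\,\lambda\,\frac2j\ \ge\ \frac{2t}j\cdot\frac m2=\frac{tm}j .\qquad∎$$

**Proposition 10.** *We have $b\ge\frac12\log c-4h\log\dfrac{8\log c}{h}$.*

*Proof.* Put $r=(\log c)/h$. Then $r\ge1$, because $c\ge2^h$. We may assume $b\le\frac12\log c$, so that $0\le\log(b/h)\le\log r-1$ by Lemma 8.

For $1\le i\le k$, let $\ell_i$ and $\Delta_i$ be the values of $\ell$ and $\Delta$ at step $i$. Put $j_i=\lfloor\ell_i\rfloor$ and
$$u_i=j_i/2-\Delta_i-5-3\log j_i-\log(b/h).$$
For $u\ge0$, apply Lemma 9 with $t=j^32^ub/h$. The expected number of steps with $j_i=j$ and $u_i\ge u$ is at most $h2^{-u}/j^2$. Summing over $j$ and integrating over $u$ gives
$$\mathbb E\sum_iu_i\le2h/\ln2<3h .$$

By telescoping, $\sum_i\Delta_i\le b$ and $\sum_i\ell_i=\log c-\log c(x_k)$. By concavity,
$$\sum_i\log j_i\le\sum_i\log(1+\ell_i)\le h\log(1+r)\le h+h\log r .$$
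The walk moves from $x$ to $\hat0$ with probability $1/c(x)$. By (4), each interval $[2^s,2^{s+1})$ contains at most one of $c(x_0),\dots,c(x_k)$. Therefore
$$\mathbb E\log c(x_k)=\mathbb E\sum_{i=0}^k\frac{\log c(x_i)}{c(x_i)}\le\sum_{s\ge1}\frac{s+1}{2^s}=3\le3h .$$

Finally, $\ell_i\le j_i+1=2u_i+2\Delta_i+11+6\log j_i+2\log(b/h)$. Summing and taking expectations yields
$$\begin{aligned}\log c&\le3h+6h+2b+11h+6(h+h\log r)+2h(\log r-1)\\&=2b+8h\log(8r).\qquad∎\end{aligned}$$

### 5.3 The Main Theorem

**Theorem 11.** *Let $\leqslant$ be any preorder on a finite set of $n$ assumptions, with height $h$ and $c$ chains. The maximum number $N=2^{n-b}$ of $<$-stable extensions of a flat framework over it satisfies*
$$\frac{2^n}{c}\le N\le\frac{2^n}{c^{1/80}}$$
*and*
$$-4h\log\frac{8\log c}{h}\ \le\ b-\tfrac12\log c\ \le\ \frac{h-1}2\log\bigl(32\ln(10n)\bigr)+3 .$$
*Among such frameworks satisfying Contraposition, the maximum numbers of $<$-stable and of $<$-preferred extensions both equal $N$.*

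*Proof.* Propositions 2, 7 and 10 give the second display and the bound $N\ge2^n/c$. Let $r=(\log c)/h$. If $r\le80$, then $b\ge h\ge(\log c)/80$ by Lemma 8. If $r>80$, then $4\log(8r)/r<0.47$, so Proposition 10 gives $b\ge0.03\log c\ge(\log c)/80$. The last claim follows from Propositions 2 and 6. ∎

**Corollary 12.** *Along any sequence of finite preorders with $n\to\infty$ and $h=o(\log c/\log\log n)$, we have $N=2^n/c^{1/2+o(1)}$.*

Some restriction on the height is needed here, since a linear order has $c=2^n$ and $N=1$. This example also shows that the bound $N\ge2^n/c$ can be attained.

**Example 4.** Take one assumption for each subset of $d$ criteria, and prefer larger subsets under inclusion. Then $n=2^d$, $h=d+1$ and $d!\le c\le2^{d+1}d!$. Theorem 11 gives $b=\Theta(d\log d)$.

Lemma 8 and Sperner's theorem each certify only $O(d)$ bits. So does applying Sperner's theorem to successive layers $L_1,\dots,L_s$, each wholly below the next. Indeed, the members of $L_i$ lie between the unions of $L_{i-1}$ and of $L_i$, which forces $\prod_i|L_i|\le2^d$.

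Table 1 collects the resulting estimates.

| Preference order | $b$ |
|---|---|
| no strict preferences | $\frac12\log n+O(1)$ |
| fixed height | $\frac12\log c\pm O(\log\log n)$ |
| subsets of $d$ criteria | $\Theta(d\log d)$ |
| linear | $n=\log c$ |
| arbitrary | $\Theta(\log c)$ |

Table 1: Bits of choice always removed under $<$-stable semantics.

## 6 Related and Future Work

Maximum numbers of extensions in abstract argumentation were studied by Baumann and Strass (2013) and Ulbricht (2021). Dvořák, Fandinno and Woltran (2019) characterised the extension sets realisable with collective attacks. Berthold, Rapberger and Ulbricht (2023) did so for flat finite ABA, with and without preferences. Our question differs in that the order is prescribed and we estimate its effect.

Bienvenu and Bourgaux (2020) identified Pareto-optimal repairs with stable extensions of frameworks with collective attacks and preferences, and gave conditions under which these are all the preferred extensions. Proposition 2 is an adaptation of their link. Section 3.2 also has to handle defence by reverse attacks and self-attacking assumptions.

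The closest combinatorial work is that of Gadouleau, Richard and Riis (2015) on fixed points of Boolean networks. Consider the digraph with a negative arc from $\beta$ to $\alpha$ whenever $\beta\ne\alpha$ and $\beta\not<\alpha$. Pareto families are the independent sets of its guessing graph, and our functions $f_\alpha$ are a variant of their construction. They also use typical sets to obtain lower bounds.

For these digraphs, the feedback vertex set bound (Aracena 2008) is Lemma 8. The girth bound of Gadouleau, Richard and Riis reduces to Sperner's theorem as soon as two assumptions are incomparable. Example 4 shows that these bounds can miss $b$ by an unbounded factor. To our knowledge, Theorem 11 is the first to determine $b$ up to a constant factor for all finite orders. Its proof builds on the classical idea that a monotone Boolean function is rarely affected by a few random coordinates (see O'Donnell 2014).

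We have not optimised the constant $1/80$. We do not know whether $N\le2^n/\sqrt c$ always holds; the preference-free case rules out any larger exponent. It is also open whether $h=o(\log c)$ suffices in Corollary 12. Under that weaker condition, Proposition 10 already gives the upper bound on $N$.

## 7 Conclusions

For flat frameworks with finitely many assumptions, Principle I for $<$-stable semantics strengthens to the Pareto condition and no further. The number of bits of choice that this condition removes is, up to absolute constant factors, the logarithm of the number of chains in the preference order. Contraposition does not lower the maximum number of $<$-stable extensions, but it extends both that maximum and Principle I to $<$-preferred semantics. It does not secure Principle I for $<$-complete semantics, nor for $<$-preferred semantics over infinitely many assumptions.
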